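# Hyper-sparse aggregation, dictionary by dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many elements of a dictionary $F=\{f_1,\dots,f_M\}$ an optimal aggregate must use in regression with random design. The answer is known to be two when optimality refers to the worst dictionary of size $M$. We ask instead for the minimax rate of the dictionary at hand. We prove that, for every $F$, one explicit two-point aggregate is within a factor of order $(\log M)^{1/4}$ of the best estimator designed for $F$, up to a term $1/n$. The key step is a lower bound, valid for every dictionary and every estimator, in terms of a local Rademacher complexity. The exponent $1/4$ is sharp. On some dictionaries a convex aggregate can remove this factor, but only if more than $M-\sqrt M$ of its coefficients are non-zero. With real coefficients, at least of order $\log M$ are needed. We also determine the optimal rate of convex aggregates over any family of dictionaries closed under deletion of elements, and show that two coefficients attain it.

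## 1 Introduction

### 1.1 Motivations

An aggregation procedure combines the elements of a dictionary $F$ so as to predict almost as well as the best of them. Following Tsybakov (2003), it is called optimal when its excess risk is of order $(\log M)/n$. Selectors are not optimal (Juditsky et al., 2008), while suitable convex combinations of two elements are (Audibert, 2007; Gaïffas and Lecué, 2011). Gaïffas and Lecué concluded that two is the minimal number of non-zero coefficients. Their aim was to discard the irrelevant elements of a large dictionary at no statistical cost.

The rate $(\log M)/n$ is that of the hardest dictionary. A redundant dictionary, or one made mostly of irrelevant elements, can be much easier, and these are the dictionaries for which sparsity is wanted. To know what sparsity costs, one has to compare a sparse aggregate with the best estimator *for the same dictionary*.

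Several upper bounds adapt to the dictionary, see Liang et al. (2015), Mendelson (2019), Mourtada et al. (2023) and Kanade et al. (2024). Less is known about lower bounds. Rakhlin et al. (2017) obtain minimax rates under conditions on the growth of the entropy. The lower bound of Liang et al. (2015) is a difference of two complexities, one of which is that of the range of the estimator. Høgsgaard et al. (2026) study rates for a fixed distribution as $n\to\infty$, and show that infinite dictionaries may then require predictors that are not convex combinations. To our knowledge, no sharp comparison between a sparse aggregate and the minimax rate of an arbitrary dictionary has been published.

We give this comparison in Section 2, see Theorem 2 and Corollary 1. Theorem 3 extends the optimality of two coefficients to every family of dictionaries closed under deletion. In Section 3 we show that the comparison is sharp, and that the minimal number of coefficients for a single dictionary can be almost $M$. The proofs are in Section 4.

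### 1.2 The model

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with values in $\Omega\times\mathbb R$ and unknown law $P$. The design distribution is arbitrary and unknown.

**Assumption 1.** The dictionary $F$ is finite and its elements take values in $[-1,1]$. The law $P$ belongs to the set $\mathcal P$ of laws such that $|Y|\le2$.

The gap between the two bounds leaves room for noise in the lower bounds. We write $M=|F|\geq 2$ and
$$R(f)=\mathbb E(Y-f(X))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .$$
For $x\in\Omega^n$, we identify a function with the vector of its values at $x_1,\dots,x_n$, and put $\langle u,v\rangle_x=n^{-1}\sum_iu_iv_i$. The associated norm is $\|\cdot\|_x$, or $\|\cdot\|_n$ when $x$ is the observed design. The Euclidean norm is $|\cdot|_2$, the empirical measure is $P_n$, and $\epsilon$ is a vector of independent uniform signs. The letters $c,C$ denote positive absolute constants that may change from line to line.

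## 2 Hyper-sparse aggregation of a given dictionary

### 2.1 The aggregation problem

The *residue* of a possibly randomized estimator $\tilde f$ on $F$ is
$$\mathcal E_n(\tilde f,F)=\sup_{P\in\mathcal P}\Big(\mathbb E R(\tilde f)-\min_{f\in F}R(f)\Big).$$
We consider three infima of this quantity:

- $\psi_n(F)$, over all estimators;
- $\psi_{n,k}(F)$, over convex combinations $\sum_j\theta_jf_j$ with data-dependent coefficients, at most $k$ of which are non-zero;
- $\psi^{\rm lin}_{n,k}(F)$, defined in the same way with real coefficients.

**Question 1.** How large can $\psi_{n,k}(F)$ be compared with $\psi_n(F)$? How many coefficients are needed to do as well as an aggregate that uses all of them?

We make these comparisons up to an additive term of order $1/n$, the cost of aggregating two functions. They rest on a worst-case version of the local Rademacher fixed point of Bartlett et al. (2005) and Koltchinskii (2006).

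**Definition 1.** For $x\in\Omega^n$, $g\in F$ and $u\ge0$, let
$$w_{x,g}(u)=\mathbb E\max\big\{\langle\epsilon,f-g\rangle_x:\ f\in F,\ \|f-g\|_x\le u\big\}.$$
With $\gamma=10^{-4}$, the *local complexity* of $F$ is
$$\rho_n(F)=\sup\big\{u^2:\ w_{x,g}(u)\ge\gamma u^2\text{ for some }x\in\Omega^n,\ g\in F\big\}.$$

Put $m=\min(\log M,n)$. The maximal inequality for subgaussian variables and the Cauchy–Schwarz inequality give $w_{x,g}(u)\le u\sqrt{2m/n}$, so that
$$\rho_n(F)\le \frac{2m}{\gamma^2n}.\tag{1}$$

### 2.2 A two-point aggregate

**Definition 2.** Compute
$$\hat f\in\operatorname*{argmin}_{f\in F}R_n(f),\qquad \hat g\in\operatorname*{argmin}_{g\in F}\Big(R_n(g)-\tfrac14\|g-\hat f\|_n^2\Big),$$
and return $\tilde f_2=(\hat f+\hat g)/2$.

This procedure has no tuning parameter and takes $O(nM)$ operations. It is a variant of the star algorithm of Audibert (2007), close to the greedy $Q$-aggregation of Dai et al. (2012) and to the midpoint estimator of Kanade et al. (2024).

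**Theorem 1.** *For every $P\in\mathcal P$ and $y>0$, with probability at least $1-e^{-y}$,*
$$R(\tilde f_2)\le\min_{f\in F}R(f)+2\rho_n(F)+C\,\frac{1+y}{n}.$$
*Moreover, $\mathcal E_n(\tilde f_2,F)\le2\rho_n(F)+C/n$.*

The proof uses known techniques. We need this version because it involves the complexity of $F$ itself, with no star hull or sum set. Our main result is a converse that holds for all estimators.

**Theorem 2.** *There are absolute constants $c,C_0>0$ such that every dictionary with $\rho_n(F)\ge C_0/n$ satisfies*
$$\psi_n(F)\ge c\,\rho_n(F)^{4/3}\Big(\frac nm\Big)^{1/3}.$$

Theorems 1 and 2, with the inequality $\psi^{3/4}n^{-1/4}\le\psi+1/n$, give the following.

**Corollary 1.** *For every dictionary $F$ and every $n$,*
$$\mathcal E_n(\tilde f_2,F)\le C\,\psi_n(F)^{3/4}\Big(\frac mn\Big)^{1/4}+\frac Cn\le C'(\log M)^{1/4}\Big(\psi_n(F)+\frac1n\Big).$$

**Remark 1.** Since $m\le n$, Theorem 2 contains a bound that does not depend on $M$. Let $\mathcal F$ be any class of functions with values in $[-1,1]$, and let $\rho_n(\mathcal F)$ be the supremum of $\rho_n$ over its finite subsets. As $\psi_n$ increases with the class,
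$$\psi_n(\mathcal F)\ge c\,\rho_n(\mathcal F)^{4/3}\qquad\text{whenever }\rho_n(\mathcal F)>C_0/n.$$
No convexity or entropy assumption is involved.

**Remark 2.** The exponent $1/4$ is that of signal detection in dimension $m$ (Ingster and Suslina, 2003). An unrestricted estimator profits from any part of the regression function that it can detect, even when this part lies outside the convex hull of $F$. The proof therefore builds a regression function that is correlated with an element of $F$ but is hard to detect.

### 2.3 Families closed under deletion

The dictionaries with at most $M$ elements form a family closed under deletion of elements. This property alone makes two coefficients optimal among convex aggregates.

**Theorem 3.** *For every dictionary $F$, every $n$ and every $k\ge2$,*
$$c\,\rho_n(F)-\frac Cn\le\max_{\emptyset\ne G\subset F}\psi_{n,k}(G)\le2\rho_n(F)+\frac Cn .$$

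Hence, over any family $\mathscr D$ closed under deletion, the optimal rate of convex aggregates is $\sup_{F\in\mathscr D}\rho_n(F)$, up to absolute constants and a term $1/n$. The aggregate $\tilde f_2$ attains it for all such families at once.

## 3 Two examples of dictionaries: suboptimality of sparse aggregates

### 3.1 Convex coefficients

The next theorem shows that Corollary 1 is sharp throughout the range of rates from $1/n$ to $(\log M)/n$.

**Theorem 4.** *For every $M\ge16$ there is $n_0(M)$ with the following property. For $n\ge n_0(M)$ and $1\le t\le\log M$, there is a dictionary $F$ of $M$ functions on a finite set such that*
$$\psi_{n,M}(F)\le C\,\frac tn,\qquad\psi_{n,k}(F)\ge c\,\frac{t^{3/4}(\log M)^{1/4}}{n}\quad\text{for all }k\le M-\sqrt M .$$

Taking $t=1$ and using Corollary 1, we obtain the answer to Question 1.

**Corollary 2.** *For $M\ge16$ and $2\le k\le M-\sqrt M$,*
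$$c(\log M)^{1/4}\le\sup_{n,\ \Omega,\ |F|=M}\ \frac{\psi_{n,k}(F)+1/n}{\psi_n(F)+1/n}\le C(\log M)^{1/4}.$$
*The same holds with $\psi_{n,M}(F)$ in place of $\psi_n(F)$.*

So the worst-case price of sparsity has the same order for two coefficients as for $M-\sqrt M$. To match dense aggregates within a constant on every dictionary, one needs $(1-o(1))M$ coefficients.

**Remark 3.** The dictionary of Theorem 4 consists of a small hypercube and many other functions. Under the laws used in the lower bound, these other functions have excess risk bounded away from zero as $n\to\infty$. A preselection step, as in Lecué and Mendelson (2009) or Gaïffas and Lecué (2011), is designed to remove them. Yet their combinations let an aggregate leave the hypercube, and this is what improves the rate. Elements that are irrelevant one by one can be useful together.

**Remark 4.** The condition $n\ge n_0(M)$ serves only to bring the good estimator inside the convex hull. Take $d\le n$, $\sigma=\sqrt{d/n}$ and $0<a\le\sigma/8$. The same proof shows that the hypercube $T=\{-a,a\}^d$ alone satisfies $\psi_n(T)\le Ca^{4/3}\sigma^{2/3}$, while $\psi_{n,k}(T)\ge a\sigma/16$ for all $k$. With $d=n$ and Theorem 1, this shows that the exponent $4/3$ in Remark 1 is sharp.

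### 3.2 Real coefficients

Real coefficients allow an aggregate to leave the convex hull directly. A bounded number of them is still not enough.

**Theorem 5.** *There is an absolute constant $M_0$ with the following property. For $M\ge M_0$, $1\le k\le\log M$ and $n\ge(\log M)^3$, there is a dictionary $F$ of at most $M$ functions on a finite set such that*
$$\psi^{\rm lin}_{n,M}(F)\le\frac Cn,\qquad\psi^{\rm lin}_{n,k}(F)\ge\frac cn\Big(\frac{\log M}{k}\Big)^{1/7}.$$

Optimality within a constant on every dictionary thus requires at least of order $\log M$ real coefficients. We do not know whether this number is sufficient.

## 4 Proofs of the main results

### 4.1 Proof of Theorem 1

Let $f^*$ minimize $R$ over $F$ and write $\rho=\rho_n(F)$. The parallelogram identity and Definition 2 give
$$\begin{aligned}R_n(\tilde f_2)&=\tfrac12R_n(\hat f)+\tfrac12\Big(R_n(\hat g)-\tfrac14\|\hat g-\hat f\|_n^2\Big)-\tfrac18\|\hat g-\hat f\|_n^2\\&\le R_n(f^*)-\tfrac18\|f^*-\hat f\|_n^2-\tfrac18\|\hat g-\hat f\|_n^2\\&\le R_n(f^*)-\tfrac1{24}\big(\|\hat f-f^*\|_n^2+\|\hat g-f^*\|_n^2\big).\end{aligned}$$
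For a pair $(f,g)\in F^2$, define
$$q=(f-f^*)^2+(g-f^*)^2,\qquad\varphi=\Big(\frac{f+g}2-Y\Big)^2-(f^*-Y)^2+\frac q{48}.$$
The previous inequality implies
$$R(\tilde f_2)-R(f^*)\le Z:=\max_{(f,g)}\Big((P-P_n)\varphi-\frac{Pq+P_nq}{48}\Big).$$

We symmetrize as in Liang et al. (2015). By Jensen's inequality, $P$ may be replaced by an independent copy $P_n'$ of $P_n$. The term $P_n'q+P_nq$ is unchanged when observations are swapped between the two samples. Hence $\mathbb E\Phi(Z)\le\mathbb E\Phi(2W)$ for every increasing convex $\Phi$, where
$$W=\max_{(f,g)}\Big(\frac1n\sum_i\epsilon_i\varphi(X_i,Y_i)-\frac{P_nq}{48}\Big).$$

Condition on the sample. Let $W(u)$ be the maximum of $n^{-1}\sum_i\epsilon_i\varphi(X_i,Y_i)$ over the pairs with $P_nq\le u^2$. As a function of $(f(X),g(X))\in[-1,1]^2$, $\varphi$ has partial derivatives bounded by $4$ and vanishes at $(f^*(X),f^*(X))$. In particular $\varphi^2\le32q$.

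For $u^2>\rho$, Theorem 7 and Definition 1 give $\mathbb E_\epsilon W(u)\le16\gamma u^2\le u^2/384$. By Theorem 6, there is an absolute constant $c_1>0$ such that
$$\mathbb P_\epsilon\big(W(u)>u^2/192\big)\le e^{-c_1nu^2}.$$
Suppose that $W(2^ju)\le4^ju^2/192$ for all $j\ge0$. A pair with $4^{j-1}u^2<P_nq\le4^ju^2$, $j\geq 1$, then contributes at most $0$ to $W$. A pair with $P_nq\le u^2$ contributes at most $u^2$. A union bound yields $\mathbb P(W>\rho+t)\le2e^{-c_1nt}$ for all $t>0$.

By integration, $\mathbb Ee^{c_1n(W-\rho)/2}\le3$, and so $\mathbb Ee^{c_1n(Z-2\rho)/4}\le3$. The two claims follow from the inequalities of Markov and Jensen. ∎

### 4.2 Proof of Theorem 2

We first prove that, for all $x\in\Omega^n$, $g\in F$, $r>0$ and $0<b\le1/2$,
$$\psi_n(F)\ge2b\,w_{x,g}(r)-r^2-\frac{8b^4m}{n}.\tag{2}$$

*The prior.* Let $J=J(\epsilon)$ be the smallest index that maximizes $\langle\epsilon,f_j-g\rangle_x$ subject to $\|f_j-g\|_x\le r$. It takes $N\le\min(M,2^n)\le e^m$ values. For each of them, put
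$$\pi_j=\mathbb P(J=j),\qquad e_j=\mathbb E[\epsilon\mid J=j]\in[-1,1]^n .$$
Then
$$\mathbb E\langle e_J,f_J-g\rangle_x=w_{x,g}(r).\tag{3}$$
By Jensen's inequality, for all $v\in\mathbb R^n$,
$$\sum_j\pi_j\exp(v\cdot e_j)\le\mathbb E\exp(v\cdot\epsilon)\le\exp(|v|_2^2/2).\tag{4}$$
Keeping one term and taking $v=e_j$ gives the classical level-one inequality
$$|e_j|_2^2\le2\log(1/\pi_j).\tag{5}$$

Draw $J$ from $\pi$. Given $J$, an observation is generated as follows. Draw $I$ uniformly from $\{1,\dots,n\}$, draw a sign $\zeta$ with mean $b\,e_J(I)$, and set
$$X=x_I,\qquad Y=g(x_I)+\zeta .$$
This law belongs to $\mathcal P$, and every function $f$ satisfies
$$R(f)-R(g)=\|f-g\|_x^2-2b\langle e_J,f-g\rangle_x .\tag{6}$$
By (3), the prior mean of $\min_FR-R(g)$ is at most $r^2-2b\,w_{x,g}(r)$.

We reveal the pairs $(I,\zeta)$ to the estimator, which can only help it. Let $\bar e_t$ be the posterior mean of $e_J$ after $t$ such pairs. Conditioning (6) on the data and minimizing over $f$ shows that any estimator satisfies
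$$\mathbb E\big[R(\tilde f)-R(g)\big]\ge-b^2\,\mathbb E\|\bar e_n\|_x^2 .$$
To obtain (2), it remains to show that $b^2\,\mathbb E\|\bar e_n\|_x^2\le8b^4m/n$.

*The posterior mean.* Let $Q$ be the marginal law of $2n$ pairs $(I,\zeta)$. Let $Q_0$ be their law when the signs are uniform and independent of everything else. We use the chain rule for the Kullback divergence, as in Yang and Barron (1999). Under $Q$, given the first $t$ pairs, the next index $I$ is uniform and the next sign has mean $b\,\bar e_t(I)$. Pinsker's inequality gives
$$\mathrm{KL}(Q,Q_0)\ge\frac{b^2}2\sum_{t=n}^{2n-1}\mathbb E\|\bar e_t\|_x^2\ge\frac{nb^2}2\,\mathbb E\|\bar e_n\|_x^2,\tag{7}$$
where the last step holds because $(\bar e_t)$ is a martingale.

We bound the divergence from above by Ingster's second moment method. If $J'$ is an independent copy of $J$, then
$$\begin{aligned}e^{\mathrm{KL}(Q,Q_0)}\le\int\Big(\frac{dQ}{dQ_0}\Big)^2dQ_0&=\mathbb E\big(1+b^2\langle e_J,e_{J'}\rangle_x\big)^{2n}\le\mathbb E\exp(2b^2\,e_J\cdot e_{J'})\\&\le\mathbb E\exp(2b^4|e_J|_2^2)\le\mathbb E\,\pi_J^{-4b^4}\le N^{4b^4}.\end{aligned}$$
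The second line uses (4), then (5), then Jensen's inequality with $\mathbb E\pi_J^{-1}=N$ and $4b^4\le1$. Hence $\mathrm{KL}(Q,Q_0)\le4b^4m$. Together with (7), this proves (2).

*Conclusion.* Write $\rho=\rho_n(F)$, and put
$$w=\gamma\rho/4,\qquad b=c_2(n\rho/m)^{1/3},\qquad r^2=bw/2 .$$
By (1), we can choose the absolute constant $c_2$ so that $b\le1/2$ and $8b^3m/n\le w/2$. Lemma 1 leaves two cases. In the first, $\psi_n(F)\ge cr^2$. In the second, $w_{x,g}(r)\ge w$ for some $x$ and $g$, and (2) gives $\psi_n(F)\ge bw$. In both cases $\psi_n(F)\ge c\,b\rho$. ∎

### 4.3 Proof of Theorem 3

The upper bound follows from Theorem 1, since $\rho_n(G)\le\rho_n(F)=:\rho$. For the lower bound we may assume $\rho\ge C_0/n$, as residues are non-negative.

Apply Lemma 1 with $r^2=\gamma\rho/800$. In the first case, $\psi_{n,k}(F)\ge\psi_n(F)\ge c\rho$. In the second, there are $x$ and $g$ with $w:=w_{x,g}(r)\ge\gamma\rho/4$. We then take $G=\{f\in F:\|f-g\|_x\le r\}$. All maxima below are over $h\in G-g$.

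Let $s=1/100$. Draw $\epsilon$ uniformly and generate the data as in Section 4.2, now with $\zeta$ of mean $s\epsilon_I$. As in (6), the prior mean of $\min_GR-R(g)$ is at most $r^2-2sw$. Let $S_i$ be the sum of the observed signs with index $i$. The posterior mean of $\epsilon_i$ is $\hat\epsilon_i=\tanh(S_i\operatorname{artanh}s)$. An estimator with values in $\operatorname{conv}(G)$ therefore has residue at least
$$2sw-r^2-2s\,\mathbb E\max_h\langle\hat\epsilon,h\rangle_x .\tag{8}$$

The law of $(S_i)$ is invariant under changes of sign of its coordinates, and $|\hat\epsilon_i|\le2s|S_i|$. We apply contraction given $(|S_i|)$, and then symmetrization given $\epsilon$, to get
$$\mathbb E\max_h\langle\hat\epsilon,h\rangle_x\le2s\,\mathbb E\max_h\frac1n\sum_{t=1}^n\zeta_th(X_t)\le2s(sw+2A).$$
Here $A=\mathbb E\max_hn^{-1}\sum_t\epsilon_t'h(X_t)$, with new independent signs $\epsilon'_t$.

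Let $D=\max_h\|h\|_n$. Definition 1, applied to the observed design, gives $A\le\gamma(\rho+\mathbb ED^2)$. Since $|h|\le2$, symmetrization and contraction give $\mathbb ED^2\le r^2+8A$. Thus $A\le3\gamma\rho\le12w$, and (8) is at least
$$2sw-100s^2w-r^2=\frac w{100}-r^2\ge\frac{\gamma\rho}{800}.\qquad∎$$

### 4.4 Proof of Theorem 4

*The dictionary.* Let $d=\lfloor\frac12\log_2M\rfloor-1$ and $K=M-2^d$. Then
$$c\log M\le d\le\log M,\qquad2^d+d+1\le\sqrt M,\qquad K\ge d+3.$$
Put
$$\sigma=\sqrt{d/n},\qquad s=\frac\sigma4,\qquad a=\frac\sigma8\Big(\frac t{\log M}\Big)^{3/4}\le\frac s2 .$$

Let $V\subset\mathbb R^K$ be the space of vectors $(p(1),\dots,p(K))$, where $p$ is a polynomial of degree at most $d$. A non-zero vector of $V$ has at most $d$ zero coordinates. Let $q_1,\dots,q_d$ be an orthonormal basis of $\{v\in V:\sum_iv_i=0\}$.

No difference of two distinct coordinate vectors lies in $V$. A generic vector of $V^\perp$ therefore has pairwise distinct coordinates. Choose a finite symmetric set $\mathcal Z\subset V^\perp\cap[-\frac12,\frac12]^K$ that spans $V^\perp$ and consists of such vectors. Let $\Delta>0$ be the smallest gap between two coordinates of an element of $\mathcal Z$.

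The vectors with at least $d+1$ zero coordinates form a closed cone that meets $V$ only at $0$. By compactness, there is $\kappa>0$ such that every $\lambda$ in this cone satisfies
$$\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}(\lambda\cdot z)^2\ge\kappa^2|\lambda|_2^2.\tag{9}$$
Fix $0<\eta\le\Delta/4$ with $\eta^2\le\kappa^2(\log M)^{-3/4}/128$. Then $\eta$ depends only on $M$, and $\eta^2\sigma^2/\kappa^2\le as/4$.

On $\Omega=\{1,\dots,d\}\times\mathcal Z$, define $F=T\cup G$ by
$$T=\big\{(l,z)\mapsto a\omega_l:\ \omega\in\{-1,1\}^d\big\},\qquad G=\{g_1,\dots,g_K\},\quad g_i(l,z)=z_i+\eta\,q_l(i).$$
These are $M$ distinct functions, bounded by $1$ when $n\ge d$.

*A dense aggregate.* Two elements of $G$ differ by at least $\Delta/2$ at every point. Hence, for the dictionary $G$, we have $w_{x,g}(u)=0$ when $u<\Delta/2$. By (1), $\rho_n(G)=0$ for large $n$.

Next, let $v\in\mathbb R^d$ satisfy $|v|_2\le\eta/K$. The weights
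$$\lambda_i=\frac1K+\frac1\eta\sum_lv_lq_l(i)$$
are non-negative, sum to one and form a vector of $V$. They give $\sum_i\lambda_ig_i(l,z)=v_l$. So $\operatorname{conv}(G)$ contains every sufficiently small function of $l$.

Split the sample into two halves. On the first half, compute the estimator $h_1$ of Lemma 2 and the two-point aggregate $h_2$ of $G$. For $n\ge n_0(M)$, both lie in $\operatorname{conv}(G)$, and
$$\mathbb ER(h_1)\le\min_TR+Ca^{4/3}\sigma^{2/3}\le\min_TR+\frac{Ct}n,\qquad\mathbb ER(h_2)\le\min_GR+\frac Cn .$$
On the second half, compute the two-point aggregate of $\{h_1,h_2\}$. By Theorem 1 and (1), this costs $C/n$. Therefore $\psi_{n,M}(F)\le Ct/n$.

*Sparse aggregates.* Draw $\omega$ uniformly from $\{-1,1\}^d$. Let $X=(l,z)$ be uniform on $\Omega$, and let $Y$ be a sign with conditional mean $f_0(X)=s\omega_l$. Norms and inner products are now those of $L^2$ of the uniform law.

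A convex combination of at most $M-\sqrt M$ elements of $F$ has the form $\tilde f=\tau+\sum_i\lambda_ig_i$. Here $\tau$ is a function of $l$ bounded by $a$, and $\lambda$ has at least $d+1$ zero coordinates. The function $\lambda\cdot z$ is orthogonal to all functions of $l$, because $\mathcal Z$ is symmetric. The function $l\mapsto\lambda\cdot q_l$ has norm at most $|\lambda|_2$. By (9) and the bound $\|\tau-f_0\|\le\sigma$,
$$\begin{aligned}\|\tilde f-f_0\|^2&\ge\|\tau-f_0\|^2-2\eta\sigma|\lambda|_2+\kappa^2|\lambda|_2^2\\&\ge s^2-2\langle\tau,f_0\rangle-as/4 .\end{aligned}$$

If two values of $\omega$ differ in one coordinate, the corresponding laws of the sample have Kullback divergence
$$\frac nd\,s\log\frac{1+s}{1-s}\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E[\omega_l\tau(l)]\le a/2$ for each $l$, and $\mathbb E\langle\tau,f_0\rangle\le as/2$.

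The element $a\omega$ of $T$ is at distance $s-a$ from $f_0$. The residue is therefore at least
$$s^2-as-\frac{as}4-(s-a)^2\ge\frac{as}4\ge c\,\frac{t^{3/4}(\log M)^{1/4}}n .\qquad∎$$

### 4.5 Proof of Theorem 5

Let $L=\log M$, and let $\alpha\le1/2$ be a small absolute constant. Put
$$d=\lceil k^{4/7}L^{10/7}\rceil,\qquad s=\alpha\sqrt{L/n},\qquad a=\alpha\,n^{-1/2}d^{-1/4}.$$
Then $L\le d\le2L^2\le n$, $a\le s$, and
$$as\ge\frac{\alpha^2}{2n}\Big(\frac Lk\Big)^{1/7}.\tag{10}$$

Take $\Omega=\{1,\dots,d\}$ and $N=\lceil M/2\rceil$. Draw $\omega^1,\dots,\omega^N$ independently and uniformly from $\{-1,1\}^d$. Let $F$ consist of the functions $a\omega^j$ and the $d$ functions $a\mathbf 1_{\{l\}}$. This dictionary has at most $M$ elements, spans $\mathbb R^d$ and lies in $[-a,a]^d$. Lemma 2 gives $\psi^{\rm lin}_{n,M}(F)\le C/n$.

For the lower bound, let $X$ be uniform and let $Y$ be a sign with mean $s\omega(X)$. Norms are those of $L^2$ of the uniform law. Call
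$$R(0)-R(f)=2s\langle\omega,f\rangle-\|f\|^2$$
the *gain* of $f$. We draw $\omega$ uniformly from the list $\omega^1,\dots,\omega^N$. The element $a\omega$ then has gain $2as-a^2\ge as$.

Let $\Gamma(F)$ be the largest Bayes gain of a linear aggregate with $k$ coefficients. By (10), it suffices to prove that $\mathbb E\,\Gamma(F)\le as/2$. We may assume $\|\tilde f\|\le2s$, since larger functions have negative gain and can be replaced by $0$.

*Reduction to the full cube.* This step is a soft covering argument. Let $\ell_\omega=\prod_i(1+s\omega(X_i)Y_i)$ be the likelihood with respect to the law with uniform responses, whose expectation we denote by $\mathbb E_0$. Put
$$\hat\ell=\frac1N\sum_j\ell_{\omega^j},\qquad\hat v=\frac1N\sum_j\ell_{\omega^j}\,\omega^j .$$
Let $\bar\ell$ and $\bar v$ be the corresponding averages over the whole cube. Then
$$\Gamma(F)\le\mathbb E_0\sup_f\big(2s\langle\hat v,f\rangle-\hat\ell\,\|f\|^2\big),$$
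where $f$ ranges over combinations of $k$ elements of $F$ with $\|f\|\le2s$.

We have $\mathbb E_0\ell_\omega^2=(1+s^2)^n\le\sqrt M$. A variance computation shows that $\|\hat v-\bar v\|$ and $|\hat\ell-\bar\ell|$ each have mean at most $2M^{-1/4}$ under $\mathbb E\,\mathbb E_0$. Consequently,
$$\mathbb E\,\Gamma(F)\le s^2\,\mathbb E\max_E\|\Pi_E\hat\omega\|^2+16s^2M^{-1/4}.\tag{11}$$
Here $E$ ranges over the at most $M^k$ subspaces spanned by $k$ elements of $F$, and $\Pi_E$ is the orthogonal projection. The data are now generated from the uniform prior on the whole cube, independently of $F$. The vector $\hat\omega=\bar v/\bar\ell$ is the posterior mean for that prior.

*The projections.* Let $n_l$ be the number of observations at $l$, and let $S_l$ be the sum of their responses. Then $\hat\omega_l=\tanh(S_l\operatorname{artanh}s)$. Given the design, these coordinates are independent and symmetric, and $|\hat\omega_l|\le2s|S_l|$.

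By Chernoff's bound, $\max_ln_l\le2n/d$ outside an event of probability at most $de^{-n/(3d)}$. For such a design $s^2n_l\le1$, and so, for all real $u$,
$$\mathbb Ee^{uS_l}\le\cosh(usn_l)\,e^{u^2n_l/2}\le e^{2u^2n/d},\qquad\mathbb Ee^{u\hat\omega_l}\le\mathbb E\cosh(2suS_l)\le e^{8u^2s^2n/d}.$$
Take a $1/2$-net, of size at most $5^k$, of the Euclidean unit sphere of each $E$. The maximal inequality for subgaussian variables gives
$$\mathbb E\max_E|\Pi_E\hat\omega|_2^2\le C\,\frac{s^2n}{d}\,kL.$$
Since $\|\cdot\|^2=|\cdot|_2^2/d$ and $\|\hat\omega\|\le1$, inequality (11) becomes
$$\mathbb E\,\Gamma(F)\le C\,\frac{s^4nkL}{d^2}+s^2\big(de^{-n/(3d)}+16M^{-1/4}\big)\le\frac{C\alpha^4}n\Big(\frac Lk\Big)^{1/7}+\frac{\alpha^2}{8n}$$
for $M\ge M_0$. By (10), this is at most $as/2$ when $\alpha$ is small enough. ∎

## A Tools from empirical process theory

### A.1 Results from the literature

**Theorem 6** (Boucheron et al., 2013, Theorem 6.7 and its proof). *Let $A\subset\mathbb R^n$ be a finite set of vectors of Euclidean norm at most $v$, and let $Z=\max_{a\in A}\epsilon\cdot a$. Then $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le2\lambda^2v^2$ for $\lambda\ge0$. In particular, $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(8v^2)}$, and any $N$ such maxima satisfy*
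$$\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+v\sqrt{8\log N}.$$

**Theorem 7** (Ledoux and Talagrand, 1991, Chapter 4; Maurer, 2016). *Let $\varphi_i,h_i,k_i$ be real functions on a finite set such that*
$$|\varphi_i(s)-\varphi_i(s')|\le B\big(|h_i(s)-h_i(s')|+|k_i(s)-k_i(s')|\big)$$
*for all $i,s,s'$. Then*
$$\mathbb E\max_s\sum_i\epsilon_i\varphi_i(s)\le2B\Big(\mathbb E\max_s\sum_i\epsilon_ih_i(s)+\mathbb E\max_s\sum_i\epsilon_ik_i(s)\Big).$$
*If all the $k_i$ vanish, $2B$ can be replaced by $B$.*

We also use Fano's inequality. Given $N\geq 2$ laws with pairwise Kullback divergences at most $H$, every test has average error at least $1-(H+\log2)/\log N$.

### A.2 Two technical lemmas

The first lemma says that either estimation is already hard when the regression function is in $F$, or the complexity of $F$ is carried by a small ball.

**Lemma 1.** *There are absolute constants $c,C_0>0$ with the following property. If $\rho=\rho_n(F)\ge C_0/n$, then for each $r>0$, either $\psi_n(F)\ge cr^2$, or $w_{x,g}(r)\ge\gamma\rho/4$ for some $x\in\Omega^n$ and $g\in F$.*

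*Proof.* Choose $x$, $g_0\in F$ and $u$ with $u^2\ge\rho/2$ and $w_{x,g_0}(u)\ge\gamma u^2$. Let $B=\{f\in F:\|f-g_0\|_x\le u\}$. Let $g_1,\dots,g_N$ be a maximal subset of $B$ with pairwise distances larger than $r$. The balls of radius $r$ around these functions cover $B$. We apply Theorem 6 to the maxima of $\langle\epsilon,f-g_0\rangle_x$ over their intersections with $B$, and get
$$\gamma u^2\le\max_jw_{x,g_j}(r)+u\sqrt{8(\log N)/n}.$$
Let $\delta=\gamma^2/32$. If $\log N\le\delta nu^2$, the second alternative follows.

Assume now that $\log N>\delta nu^2$, and put $\lambda=\delta/16$. By averaging, some design point $x_{i}$ satisfies $N^{-1}\sum_j(g_j-g_0)^2(x_{i})\le u^2$. At least half of the $g_j$ then have $|g_j-g_0|(x_{i})\le2u$. By the pigeonhole principle, $N'\ge N\sqrt\lambda/10$ of them take values at $x_i$ in one interval of length $u\sqrt\lambda$. If $C_0$ is large enough,
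$$\log N'\ge\delta nu^2/2\ge4\log2 .$$

Let $\mu$ give mass $1-\lambda$ to $x_i$ and spread mass $\lambda$ uniformly over $x_1,\dots,x_n$. In $L^2(\mu)$, the squared distances between the $N'$ retained functions lie in $[\lambda r^2,5\lambda u^2]$.

For each retained $g_j$, let $X\sim\mu$ and let $Y\in\{-2,2\}$ have conditional mean $g_j(X)$. The conditional probabilities lie in $[1/4,3/4]$. The divergences between the laws of the sample are therefore at most
$$\frac n3\|g_j-g_{j'}\|_{L^2(\mu)}^2\le2\lambda nu^2\le\frac14\log N'.$$
By Fano's inequality, every test of $j$ has average error at least $1/2$. The excess risk is $\|\tilde f-g_j\|^2_{L^2(\mu)}$, so the nearest-element test gives $\psi_n(F)\ge\lambda r^2/8$. ∎

The second lemma describes an estimator that competes with a small cube by overshooting it.

**Lemma 2.** *Let $\Omega$ be partitioned into $d\le n$ cells, and identify $\mathbb R^d$ with the functions that are constant on cells. Let $\sigma=\sqrt{d/n}$ and $0<a\le\sigma$. There is an estimator $h\in\mathbb R^d$, bounded by $C(a^2\sigma)^{1/3}$, such that for every $P\in\mathcal P$,*
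$$\mathbb ER(h)\le\min_{f\in[-a,a]^d}R(f)+Ca^{4/3}\sigma^{2/3}.$$

*Proof.* Let $p_l$ be the probability of cell $l$, and let $\theta_l$ be the mean of $Y$ on it. Cells of probability zero play no role. For $f\in\mathbb R^d$,
$$R(f)-R(0)=\sum_lp_l(f_l^2-2\theta_lf_l).$$
On $[-a,a]^d$, this is at least $-2a\sum_lp_l|\theta_l|$.

Replace each $Y_i$ by a random sign with mean $Y_i/2$, and let $S_l$ be the sum of these signs in cell $l$. Set $h_l=\beta\operatorname{sign}(S_l)$, with $\operatorname{sign}(0)=0$ and $\beta$ chosen below.

Fix a cell and drop the index $l$. If $|\theta|<2$, the probabilities of $S=j$ and $S=-j$ have ratio $\exp(2j\operatorname{artanh}(\theta/2))$. Hence, also for $|\theta|=2$ by continuity,
$$\operatorname{sign}(\theta)\,\mathbb E\operatorname{sign}(S)\ge\mathbb E\tanh(|\theta S|/2).$$
We have $\mathbb ES^2\ge np$ and $\mathbb ES^4\le C((\mathbb ES^2)^2+np)$. Since $S$ is an integer, the Paley–Zygmund inequality gives
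$$\mathbb P\Big(|S|\ge\max\big(1,\sqrt{np/2}\big)\Big)\ge c\min(1,np).$$
With $v=\min(np,\sqrt{np})$, there is thus an absolute constant $c_0>0$ such that
$$\operatorname{sign}(\theta)\,\mathbb E\operatorname{sign}(S)\ge c_0\min(1,|\theta|v).$$

Take $\beta=(a^2\sigma)^{1/3}/c_0$, so that $c_0\beta\ge a$. The expected excess risk is at most
$$\beta^2+2\sum_lp_l|\theta_l|\big(a-c_0\beta\min(1,|\theta_l|v_l)\big)\le\beta^2+\frac{a^2}{2c_0\beta}\sum_l\frac{p_l}{v_l}.$$
Finally, $\sum_lp_l/v_l\le\sum_l\big(1/n+\sqrt{p_l/n}\big)\le2\sigma$, which proves the claim. ∎
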